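# A short proof of convergence for a stochastic Lagrangian-based method with nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Papadimitriou and Vũ introduced a mini-batch augmented Lagrangian method with backtracking for nonconvex problems with nonlinear equality and inequality constraints. Their main theorem states that the scaled primal steps and constraint residuals are square summable in conditional expectation. We derive the whole theorem from one elementary descent inequality that holds on every sample path. The proof uses neither the acceptance test of the line search nor a supermartingale convergence theorem. It also gives an explicit bound and removes the boundedness assumption on the dual stepsizes.

**Keywords** Augmented Lagrangian · Nonconvex optimization · Projected stochastic gradient · Lyapunov function

**Mathematics Subject Classification (2020)** 65K05 · 90C15 · 90C26 · 90C30

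## 1 Introduction

Smooth optimization problems with equality and inequality constraints can be written as

$$\text{minimize } h(u)\quad\text{subject to } c(u)-b\in S,\ u\in C, \tag{1.1}$$

where $S$ is a closed convex cone, $C$ is a closed convex set, and no convexity is required of $h$ or $c$. The augmented Lagrangian method (ALM) of Hestenes [6] and Powell [11] is a classical approach to such problems. Some nonconvex versions solve each primal subproblem approximately in an inner loop [7, 14]. Others replace that loop by a single step [1, 8].

The method of Papadimitriou and Vũ [10], later presented for empirical risk minimization in [9], is of the second kind. It takes one projected mini-batch gradient step, whose length is found by backtracking on the sampled Lagrangian. The main result, [10, Theorem 3], asserts that four series measuring stationarity and feasibility converge. Its proof, the only one we know, first obtains a decrease of the sampled Lagrangian. It then transfers this decrease to the full Lagrangian through an auxiliary iterate and applies the Robbins–Siegmund theorem [12].

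**Contribution:**

- We give a short proof of all four assertions of [10, Theorem 3]. The upper bounds that the algorithm places on its stepsizes already yield a descent inequality for the full Lagrangian, whatever the backtracking returns. The sampled Lagrangian therefore drops out of the analysis.
- The same argument bounds the four series explicitly, without assuming bounded dual stepsizes.

The tools are classical: the projected gradient estimate as used by Ghadimi, Lan and Zhang [5], Rockafellar's slack form of the augmented Lagrangian [13], and a Lyapunov function of the type found in [3, 10].

**Structure:** Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 contains the proof, and Section 5 compares it with earlier work.

## 2 Preliminaries

We work in the setting of [10].

**Problem 1** Let $\omega_1,\dots,\omega_M\ge0$ sum to $1$. For each $q\in\{1,\dots,M\}$, let $h_q\colon\mathbb R^K\to\mathbb R$ and $c_q\colon\mathbb R^K\to\mathbb R^{m_q}$ have Lipschitz derivatives, let $b_q\in\mathbb R^{m_q}$, and let $S_q\subset\mathbb R^{m_q}$ be a nonempty closed convex cone. Let $C\subset\mathbb R^K$ be nonempty, closed and convex. Solve (1.1) with $h=\sum_q\omega_qh_q$, $c=(c_q)_q$, $b=(b_q)_q$ and $S=\prod_qS_q$.

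**Notations.** We write $J_c$ for the Jacobian of $c$. The projection onto a closed convex set $D$ is $P_D$, and the distance to it is $d_D$. On $\mathbb R^m=\prod_q\mathbb R^{m_q}$ we have $P_Sv=(P_{S_q}v_q)_q$, and we set

$$\langle v\,\|\,y\rangle=\sum_q\omega_q\langle v_q\mid y_q\rangle,\qquad |||v|||^2=\langle v\,\|\,v\rangle .$$

For $\rho>0$, the augmented Lagrangian is

$$\mathcal L_\rho(u,\lambda)=h(u)+\frac\rho2\sum_q\omega_q\,d^2_{S_q}\big(c_q(u)-b_q+\rho^{-1}\lambda_q\big)-\frac1{2\rho}|||\lambda|||^2 .$$

The identity $\langle\lambda\,\|\,r\rangle+\frac\rho2|||r|||^2=\frac\rho2|||r+\rho^{-1}\lambda|||^2-\frac1{2\rho}|||\lambda|||^2$ gives its slack form

$$\mathcal L_\rho(u,\lambda)=h(u)+\min_{r\in c(u)-b-S}\Big(\langle\lambda\,\|\,r\rangle+\frac\rho2|||r|||^2\Big). \tag{2.1}$$

The minimum is attained at $r=c(u)-b-P_S(c(u)-b+\rho^{-1}\lambda)$.

The only results we quote are the following textbook facts.

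**Lemma 1** [2] *Let $D$ be a nonempty closed convex subset of a Euclidean space.*

(i) *$\langle x-P_Dx\mid y-P_Dx\rangle\le0$ for all $x$ and all $y\in D$.*

(ii) *$P_D$ and $\mathrm{Id}-P_D$ are $1$-Lipschitz, and $\nabla(\frac12d_D^2)=\mathrm{Id}-P_D$.*

(iii) *If $\nabla f$ is $\ell$-Lipschitz on $D$, then $f(y)\le f(x)+\langle\nabla f(x)\mid y-x\rangle+\frac\ell2\|y-x\|^2$ for all $x,y\in D$.*

## 3 Algorithm

The method produces iterates $(u_k,\lambda_k)$ and penalty parameters $\rho_k$. We abbreviate

$$L_k=\mathcal L_{\rho_k}(\cdot,\lambda_k),\qquad r_k(u)=c(u)-b-P_S\big(c(u)-b+\rho_k^{-1}\lambda_k\big),$$

$$d_{k,q}=\nabla h_q(u_k)+J_{c_q}(u_k)^\intercal\big(\lambda_k+\rho_kr_k(u_k)\big)_q .$$

By Lemma 1(ii), $\sum_q\omega_qd_{k,q}=\nabla L_k(u_k)$.

Let $\mathcal E_k$ be the $\sigma$-algebra generated by $u_0,\dots,u_k$. Iteration $k$ draws a mini-batch $\xi_k=(i_p)_{1\le p\le\mathtt m_k}$ of $\mathcal E_k$-measurable size $\mathtt m_k$. Given the past, the indices are independent and $\mathrm{Prob}(i_p=q)=\omega_q$. Nothing below changes if $\mathcal E_k$ is taken to be the whole history before this draw.

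The two assumptions are those of [10].

**Assumption 1** *$\mu_0=\sup_{u\in C}\|J_c(u)^\intercal\|$ is finite, and $J_c$ is $\mu_c$-Lipschitz on $C$.*

**Assumption 2** *For each $k$, $\mathbf E\big[\|d_{k,i_p}-\nabla L_k(u_k)\|^2\mid\mathcal E_k\big]\le\overline\sigma_k^2<+\infty$.*

Since $C$ is convex, Assumption 1 and the mean value inequality give

$$|||c(u)-c(w)|||\le\mu_0\|u-w\|\qquad(u,w\in C). \tag{3.1}$$

As $|||\cdot|||\le\|\cdot\|$, this holds whichever of the two is used to define $\mu_0$.

### 3.1 Line Search Procedure

Fix $\varepsilon,\theta,\nu\in\,]0,1[$ and put $\beta_k=1-\frac{\rho_k}2\|J_c(u_k)\|^2$. Let $\ell_k$ be the Lipschitz constant of $\nabla L_k$, and let $\ell_{\xi_k}$ be that of its mini-batch counterpart. The procedure [10, Algorithm 1] finds the first $t_\theta\in\{1,\theta,\theta^2,\dots\}$ that passes an Armijo-type test on the mini-batch, and returns

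$$t_k=\min\Big\{t_\theta,\ \frac1{\ell_k},\ \frac1{\ell_{\xi_k}},\ \frac{\nu\beta_k-\varepsilon}{16+4\varepsilon}\Big\}. \tag{3.2}$$

The form of the test is irrelevant here: $t_\theta$ may be any positive random variable.

### 3.2 Main Algorithm

**Algorithm 1** ([10, Algorithm 2]) Fix $u_0\in C$, $\lambda_0$ in the polar cone of $S$, and $\rho_{-1},\sigma_{-1}>0$. For $k=0,1,\dots$:

- **Step 1.** Choose $\rho_k>0$ with $\beta_k>\varepsilon$, $\rho_k<\rho_{k-1}+\varepsilon\sigma_{k-1}$ and, if $k\ge1$,
$$\sqrt{\rho_k}\,|||r_k(u_k)|||\le\min_{1\le i\le k}\|u_i-u_{i-1}\|.$$
- **Step 2.** Draw $\xi_k$ and set $d_k=\mathtt m_k^{-1}\sum_{p}d_{k,i_p}$.
- **Step 3.** With $t_k$ given by (3.2), set $u_{k+1}=P_C(u_k-t_kd_k)$.
- **Step 4.** Set $\lambda_{k+1}=\lambda_k+\sigma_kr_k(u_{k+1})$, where
$$\sigma_k=\min\Big\{\rho_k,\ \frac{\nu\beta_k}{8(1+\varepsilon)\,t_k\,(4\mu_0^2+\mu_c^2t_k^2\|d_k\|^2)}\Big\}.$$

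The initial data and $\rho_0$ are deterministic. Like the statement of [10, Theorem 3], we presuppose that the algorithm generates an infinite sequence with $t_k>0$.

Since $\nu\beta_k\le1$ and $\varepsilon<1$, the parameter rules imply, for every $k\ge0$,

$$t_k\ell_k\le1,\qquad t_k\le\tfrac1{16}, \tag{3.3}$$

$$0<\sigma_k\le\rho_k,\qquad 32\mu_0^2\sigma_kt_k\le1, \tag{3.4}$$

$$\rho_{k+1}-\rho_k\le\sigma_k,\qquad \rho_{k+1}|||r_{k+1}(u_{k+1})|||^2\le\|u_{k+1}-u_k\|^2 . \tag{3.5}$$

These are read off from (3.2), Step 4 and Step 1, respectively. We use nothing else about $t_k$, $\sigma_k$ and $\rho_k$.

## 4 Convergence Properties

The theorem concerns the quantities

$$A_k(w)=\frac{\|w-u_k\|^2}{t_k},\qquad B_k(w)=\sigma_k|||r_k(w)|||^2,$$

evaluated at $u_{k+1}$ and at the exact gradient step $u^e_{k+1}=P_C(u_k-t_k\nabla L_k(u_k))$. We first bound $B_k$ in terms of $A_k$. We then show that the decrease of the Lagrangian in the primal step outweighs its increase in the dual step, up to the gradient error. Expectations are taken only after summing over $k$.

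Put

$$a_k=A_k(u_{k+1}),\qquad z_k=\rho_k|||r_k(u_k)|||^2,\qquad e_k=d_k-\nabla L_k(u_k).$$

By (3.5) and (3.3),

$$z_{k+1}\le\|u_{k+1}-u_k\|^2\le\tfrac1{16}a_k . \tag{4.1}$$

### 4.1 Auxiliary Results

Under Assumption 1, both lemmas hold on every sample path.

**Lemma 2** *For every $w\in C$, $\ B_k(w)\le2z_k+\frac1{16}A_k(w)$.*

*Proof.* We have $r_k(u)=(\mathrm{Id}-P_S)(c(u)-b+\rho_k^{-1}\lambda_k)-\rho_k^{-1}\lambda_k$. Lemma 1(ii), applied in each block, and (3.1) give $|||r_k(w)-r_k(u_k)|||\le\mu_0\|w-u_k\|$. Hence, by (3.4),

$$B_k(w)\le2\sigma_k|||r_k(u_k)|||^2+2\sigma_k\mu_0^2\|w-u_k\|^2\le2z_k+\tfrac1{16}A_k(w).\qquad\square$$

**Lemma 3** *The sequence $V_k=L_k(u_k)+4z_k$ satisfies*

$$V_{k+1}\le V_k-\tfrac1{16}a_k+\tfrac14\|e_k\|^2 . \tag{4.2}$$

*Proof.* Let $\delta=u_{k+1}-u_k$. Lemma 1(i), with $x=u_k-t_kd_k$ and $y=u_k$, gives $\langle d_k\mid\delta\rangle\le-a_k$. By Lemma 1(iii), Young's inequality, (3.3) and (4.1),

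$$\begin{aligned}L_k(u_{k+1})-L_k(u_k)&\le\langle d_k\mid\delta\rangle-\langle e_k\mid\delta\rangle+\tfrac{\ell_k}2\|\delta\|^2\\&\le-a_k+\big(\tfrac14\|e_k\|^2+\|\delta\|^2\big)+\tfrac12a_k\\&\le-\tfrac7{16}a_k+\tfrac14\|e_k\|^2 .\end{aligned} \tag{4.3}$$

Next, $r=r_k(u_{k+1})$ attains the minimum (2.1) for $L_k(u_{k+1})$. It is also admissible in the minimum for $L_{k+1}(u_{k+1})$, because the set $c(u_{k+1})-b-S$ does not depend on $(\rho,\lambda)$. Using $\lambda_{k+1}-\lambda_k=\sigma_kr$, (3.5) and Lemma 2, we get

$$\begin{aligned}L_{k+1}(u_{k+1})-L_k(u_{k+1})&\le\langle\lambda_{k+1}-\lambda_k\,\|\,r\rangle+\tfrac12(\rho_{k+1}-\rho_k)|||r|||^2\\&\le2B_k(u_{k+1})\le4z_k+\tfrac2{16}a_k .\end{aligned} \tag{4.4}$$

Finally, $4z_{k+1}\le\frac4{16}a_k$ by (4.1). Adding this to (4.3) and (4.4) gives (4.2). $\square$

### 4.2 Main Theorem

**Theorem 1** ([10, Theorem 3]) *Let $(u_k,\lambda_k)_{k\in\mathbb N}$ be generated by Algorithm 1 under Assumptions 1 and 2, with $\mathcal L_{\rho_k}(u_k,\lambda_k)$ bounded below by a constant. Suppose that, for some constant $\kappa>0$ and all $k$,*

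$$\mathtt m_k\ge\kappa\,\overline\sigma_k^2\,t_{k,\max}(k+1)^{1+\varepsilon},\quad\text{where}\quad t_{k,\max}\ge1+t_k^2\max\{\ell_k,\ell_{\xi_k}\}\ \text{ a.s.} \tag{4.5}$$

*Then, almost surely,*

(i) $\ \sum_k\mathbf E\big[\,\|u_{k+1}-u_k\|^2/t_k\mid\mathcal E_k\big]<+\infty$;

(ii) $\ \sum_k\mathbf E\big[\,\sigma_k|||r_k(u_{k+1})|||^2\mid\mathcal E_k\big]<+\infty$;

(iii) $\ \sum_k\mathbf E\big[\,\|u^e_{k+1}-u_k\|^2/t_k\mid\mathcal E_k\big]<+\infty$;

(iv) $\ \sum_k\mathbf E\big[\,\sigma_k|||r_k(u^e_{k+1})|||^2\mid\mathcal E_k\big]<+\infty$.

In [10] it is also assumed that $t_{k,\max}$ is independent of $\xi_k$ and, for (iv), that $(\sigma_k)_{k\in\mathbb N}$ is bounded. Neither is needed.

*Proof.* Set $\underline L=\inf_kL_k(u_k)$ and

$$R=16(V_0-\underline L)+4\sum_k\|e_k\|^2 .$$

Summing (4.2) and using $V_k\ge\underline L$ gives $\sum_ka_k\le R$. Since $P_C$ is $1$-Lipschitz, $\|u^e_{k+1}-u_{k+1}\|\le t_k\|e_k\|$, so

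$$\sum_kA_k(u^e_{k+1})\le\sum_k\big(2a_k+2t_k\|e_k\|^2\big)\le3R .$$

Thus $\sum_kA_k(w_k)\le3R$ for both $(w_k)=(u_{k+1})$ and $(w_k)=(u^e_{k+1})$.

From $4z_0\le V_0-\underline L$ and (4.1) we get $\sum_kz_k\le\frac R{64}+\frac R{16}\le\frac R8$. Lemma 2 then yields $\sum_kB_k(w_k)\le\frac R4+\frac{3R}{16}\le R$. For both choices of $(w_k)$, therefore,

$$\sum_k\big(A_k(w_k)+B_k(w_k)\big)\le4R . \tag{4.6}$$

Given the past, $e_k$ is the average of $\mathtt m_k$ independent, identically distributed, centered vectors. Assumption 2, (4.5) and $t_{k,\max}\ge1$ thus give

$$\mathbf E\big[\|e_k\|^2\big]\le\mathbf E\big[\overline\sigma_k^2/\mathtt m_k\big]\le\kappa^{-1}(k+1)^{-1-\varepsilon}. \tag{4.7}$$

Hence $\mathbf E[R]<+\infty$. By monotone convergence, the tower property and (4.6), each of the nonnegative series (i)–(iv) has expectation at most $4\mathbf E[R]$. Each is therefore finite almost surely. $\square$

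The same proof allows weaker conditions on the batch sizes and on the lower bound. Part (a) below contains [10, Corollary 2].

**Corollary 1** *Let Assumptions 1 and 2 hold, and suppose that $\Sigma=\sum_k\mathbf E[\overline\sigma_k^2/\mathtt m_k]$ is finite. Let $\underline L=\inf_kL_k(u_k)$, and let $(w_k)$ be $(u_{k+1})$ or $(u^e_{k+1})$.*

(a) *Almost surely on the event $\{\underline L>-\infty\}$, the series $\sum_k(A_k(w_k)+B_k(w_k))$ converges.*

(b) *If $\mathbf E[\underline L]>-\infty$, then assertions (i)–(iv) of Theorem 1 hold, and*

$$\sum_k\mathbf E\big[A_k(w_k)+B_k(w_k)\big]\le64\big(V_0-\mathbf E[\underline L]\big)+16\,\Sigma .$$

*Proof.* Inequality (4.6) holds on every path. The first inequality in (4.7) gives $\mathbf E[\sum_k\|e_k\|^2]\le\Sigma$. So $R$ is almost surely finite on $\{\underline L>-\infty\}$, which proves (a). Taking expectations in (4.6) proves (b). $\square$

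## 5 Comparison and Related Work

Estimate (4.3) and the comparison of $u_{k+1}$ with $u^e_{k+1}$ follow the usual analysis of projected stochastic gradients [5, Lemmas 1 and 2, Theorem 2]. There the stepsizes are prescribed, and a term linear in the noise vanishes in expectation. Here $t_k$ depends on the sample, so we absorb the noise by Young's inequality, which is also a standard device.

Estimate (4.4) expresses the concavity of the augmented Lagrangian in the pair $(\lambda,\rho)$, which goes back to Rockafellar [13]. This estimate and Lemma 2 are shorter counterparts of Lemmas 8 and 11 of [10]. Adding a correction term to the Lagrangian to offset the dual ascent is common practice; see [3], [1, Lemma 2.3], [8, Theorem 2.9] and [10, (4.63)]. What this note adds is the observation that (3.3)–(3.5) suffice to combine these tools on each sample path. Table 1 shows what this saves.

**Table 1** The two proofs of Theorem 1. Numbers in the middle column refer to [10].

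| Task | Proof in [10] | Present proof |
|---|---|---|
| Decrease of the sampled Lagrangian | Lemmas 4, 7 and 9, with line search theory from [4] | Not needed |
| Decrease of the full Lagrangian | Transfer through $u^e_{k+1}$, (4.47)–(4.55) | (4.3) |
| Change of $(\lambda,\rho)$ | Lemma 8, (4.2)–(4.8) | (4.4) |
| Residual bounds | Lemma 11, and (4.69)–(4.71) for (iv) | Lemma 2 for both points |
| Summability | Robbins–Siegmund theorem [12] and a corollary of it | Telescoping sum and monotone convergence |

The present route also avoids three steps of [10] that appear to need further justification:

- In [10, (4.47)], the Armijo inequality is used at $t_k$, although it is tested at $t_\theta$.
- In [10, (4.55)], the sampled Lagrangian is treated as unbiased at $u^e_{k+1}$, a point that depends on the sample through $t_k$.
- In [10, (4.71)], a fourth moment of $e_k$ is bounded by the square of its variance bound.

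The argument of [10] passes through the intermediate claim $\sum_kt_k\|d_k\|^2<+\infty$, which is not part of the theorem. When $C=\mathbb R^K$, this is our bound $\sum_ka_k<+\infty$. For general $C$ we neither use nor assert it, and we do not revisit the KKT and complexity results of [10].
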